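\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{pro}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{Definition}{Definition}
\newcommand{\Sp}{\operatorname{Sp}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Feasibility Theorem\\ for Weighted Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a weighted consensus system, agents observe their neighbors in a digraph and converge to a prescribed convex combination of their initial states. For linear dynamics with constant, non-negative interaction weights over a rooted digraph, Chen, Belabbas and Ba\c sar showed that such a combination can be reached if and only if the agents that appear in it are roots and induce a strongly connected subgraph. We give a short, self-contained proof of this theorem. Both directions come from one lemma, which consists of the remark that a square matrix with zero row sums is singular and of one classical sign computation. The proof needs no cycle decomposition, no decomposition into strong components, no Perron--Frobenius theory and no limits.
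\end{abstract}

\section{Introduction}

Consensus algorithms let a group of agents agree on a common value through local interactions. When some agents hold better data than others, the value sought is a weighted average of the initial states, and one wants to know which averages a given network can compute. Conditions for agreement itself are well understood, for fixed and switching topologies (\cite{JLM,OM,RB}) and with time delays (\cite{OM}). The question of which averages can be reached was posed and answered by Chen, Belabbas and Ba\c sar~\cite{CBB}. This paper simplifies the proof of their main theorem.

The model is as follows. Let $G=(V,E)$ be a digraph on $V=\{1,\ldots,n\}$. Agent $i$ has a state $x_i\in\R^d$, which obeys
\begin{equation}\label{MODEL}
\dot x_i=\sum_{j\,:\,i\to j\in E}a_{ij}\,(x_j-x_i),
\end{equation}
where the interaction weights $a_{ij}\ge0$ are constant. Let $w$ be a vector with non-negative entries that sum to one. The feasibility question is whether the $a_{ij}$ can be chosen so that, from every initial condition,
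\begin{equation}\label{GOAL}
\lim_{t\to\infty}x_i(t)=\sum_{j=1}^n w_jx_j(0)\qquad\text{for all } i\in V.
\end{equation}
For a rooted digraph, the answer of~\cite{CBB} is that this is possible exactly when the support of $w$ consists of roots and induces a strongly connected subgraph.

The proof in~\cite{CBB} obtains necessity from the limit of a matrix exponential. It obtains sufficiency from a convex cone generated by the cycles of $G$, which also serves there to describe all feasible dynamics. Both directions take as known the relation between rootedness and the multiplicity of the zero eigenvalue of a Laplacian.

A shorter derivation can be assembled from the literature. One quotes the description of the kernel of a directed Laplacian (\cite{CV}, \cite[Theorems 4.6 and 5.2]{VL}), and then rescales rows to move the stationary vector to $w$, as in \cite[Theorem 2.2]{GV}. This leaves the work inside the kernel theorem. Its streamlined proof in~\cite{VL} orders the strong components to get a block-triangular form, applies a maximum principle to the diagonal blocks, excludes Jordan chains by a second extremal argument, and invokes the Perron--Frobenius theorem for positivity.

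We replace all of these steps by one lemma on \emph{closed subsets}, the nonempty sets of vertices that no edge leaves. Every closed subset carries a nonzero left null vector, and the positive entries of a left null vector form a closed subset. These two facts give necessity, they produce the vector used in the rescaling, and they show that zero is an algebraically simple eigenvalue.

The ingredients are classical. The sign computation behind the second fact is a form of the balance of flux across a cut (\cite[Ch.~1]{Kelly}). The closest use of it that we know is by Siems \cite[Theorem 2]{Siems}, who shows that a left fixed vector of an \emph{irreducible} stochastic matrix cannot have entries of both signs, and deduces existence and uniqueness of the stationary distribution. Row scaling is the usual time change of a Markov chain, and it appears in both \cite[Section IV]{CBB} and~\cite{GV}. Our contribution is to run the sign argument on the whole matrix, without irreducibility, and to pair it with the first fact. No separate treatment of the irreducible case, and no reduction to that case, is then needed.

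Section~\ref{DefThm} fixes the notation and states the main theorem and its discrete-time version. Section~\ref{Proof} contains the entire proof of the main theorem. Section~\ref{Impl} reads off the interaction weights from that proof, and Section~\ref{Concl} concludes. The Appendix verifies the standard equivalence between~\eqref{GOAL} and the matrix formulation in which the theorem is stated.

\section{Definitions, Matrix Formulation and the Main Theorem}\label{DefThm}

We keep the terminology of~\cite{CBB}.

\subsection{Background and Notation}

Digraphs have no self-loops unless stated otherwise, and paths may have length zero. A vertex is a {\bf root} if it can be reached by a path from every vertex. A digraph is {\bf rooted} if it has a root, and {\bf strongly connected} if all its vertices are roots.

\begin{Definition}[Relevant Subsets]
A nonempty subset of $V$ is {\bf relevant} to $G$ if its elements are roots of $G$ and the subgraph of $G$ that it induces is strongly connected.
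\end{Definition}

The support of $v\in\R^n$ is $V_v:=\{i\mid v_i\ne0\}$, and $\one$ is the vector of ones. We write
\[
\Sp[V]:=\{w\in\R^n\mid w\ge0,\ \one^\top w=1\},\qquad
\Sp(V'):=\{w\in\Sp[V]\mid V_w=V'\}.
\]

\begin{Definition}[Infinitesimal Stochastic Matrices]
A real $n$-by-$n$ matrix $A=(a_{ij})$ is an {\bf infinitesimal stochastic matrix (ISM)} if $A\one=0$ and $a_{ij}\ge0$ for $i\ne j$. Its digraph $G_A$ has vertex set $V$ and an edge $i\to j$ for each pair $i\ne j$ with $a_{ij}>0$. We let $\A_G$ denote the set of ISMs $A$ for which $G_A$ is a subgraph of $G$.
\end{Definition}

A {\bf left null vector} of $A$ is a nonzero $v\in\R^n$ with $A^\top v=0$. An eigenvalue is {\bf simple} if its algebraic multiplicity is one.

\subsection{Main Results}

Stacking the states as the rows of a matrix $X$ turns~\eqref{MODEL} into $\dot X=AX$ with $A\in\A_G$. Condition~\eqref{GOAL} holds for all initial states exactly when $A$ lies in the following set (see the Appendix).

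\begin{Definition}[$w$-Feasible Dynamics]
For $w\in\Sp[V]$, let $\A_G(w)$ be the set of $A\in\A_G$ such that $A^\top w=0$ and zero is a simple eigenvalue of $A$.
\end{Definition}

\begin{theorem}[{\cite[Theorem 1]{CBB}}]\label{MAIN}
Let $G$ be a rooted digraph with relevant subsets $V_1,\ldots,V_q$. Then
\[
\{w\in\Sp[V]\mid \A_G(w)\neq\emptyset\}=\bigcup_{i=1}^q\Sp(V_i).
\]
Equivalently, for $w\in\Sp[V]$, the set $\A_G(w)$ is nonempty if and only if $V_w$ is relevant.
\end{theorem}

The discrete-time version follows by the reduction given in~\cite{CBB}.

\begin{theorem}[{\cite[Theorem 2]{CBB}}]\label{main2}
Let $\bar G$ be a rooted digraph with a self-loop at every vertex, and let $w\in\Sp[V]$. Then $V_w$ is relevant if and only if there is a row-stochastic matrix $\bar A$, with positive entries only on edges of $\bar G$, such that $\bar A^\top w=w$ and $1$ is a simple eigenvalue of $\bar A$.
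\end{theorem}

\begin{proof}
Removing the self-loops gives a digraph $G$ with the same relevant subsets. If $\bar A$ is as stated, then $\bar A-I\in\A_G(w)$. If $A\in\A_G(w)$, then $\bar A=I+\epsilon A$ is as stated for small $\epsilon>0$. Now apply Theorem~\ref{MAIN}.
\end{proof}

We prove the lemma on closed subsets in Section~\ref{3a}, use it to decide when zero is simple in Section~\ref{3b}, and prove Theorem~\ref{MAIN} in Section~\ref{3c}.

\section{Closed Subsets and the Zero Eigenvalue}\label{Proof}

\subsection{On Closed Subsets}\label{3a}

\begin{Definition}[Closed Subsets]
A subset $U\subseteq V$ is {\bf closed} in a digraph if it is nonempty and no edge goes from $U$ to $V\setminus U$.
\end{Definition}

A path that starts in a closed subset stays in it, and the vertices reachable from any given vertex form a closed subset. Hence \emph{a vertex is a root if and only if it lies in every closed subset}.

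\begin{lem}\label{KEY}
Let $A$ be an ISM.
\begin{enumerate}
\item[a)] Every closed subset of $G_A$ contains the support of a left null vector of $A$.
\item[b)] If $v$ is a left null vector of $A$, then $P(v):=\{i\mid v_i>0\}$ is either empty or closed in $G_A$.
\end{enumerate}
\end{lem}

\begin{proof}
a) Let $U$ be closed. The rows of $A$ indexed by $U$ vanish outside the columns indexed by $U$. So the square block $(a_{ij})_{i,j\in U}$ has zero row sums and is singular. Extend a left null vector of this block by zeros.

b) Write $P=P(v)$ and $s_i:=\sum_{j\in P}a_{ij}$. For $i\notin P$ we have $v_i\le0$ and $s_i\ge0$. For $i\in P$ we have $v_i>0$ and $s_i=-\sum_{j\notin P}a_{ij}\le0$. Thus no term of
\[
\sum_{i\in V}v_is_i=\sum_{j\in P}(A^\top v)_j=0
\]
is positive, so every term is zero. For $i\in P$ this gives $\sum_{j\notin P}a_{ij}=0$, so no edge leaves $P$.
\end{proof}

\subsection{On the Zero Eigenvalue}\label{3b}

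\begin{pro}\label{SIMPLE}
Let $A$ be an ISM, and let $w\in\Sp[V]$ satisfy $A^\top w=0$. Then zero is a simple eigenvalue of $A$ if and only if every vertex of $V_w$ is a root of $G_A$.
\end{pro}

\begin{proof}
If zero is simple, every left null vector is a multiple of $w$. By Lemma~\ref{KEY}a), every closed subset then contains $V_w$, so the vertices of $V_w$ are roots.

For the converse, let $Z:=\{u\in\R^n\mid\one^\top u=0\}$. Since $A\one=0$, the matrix $A^\top$ maps $Z$ into itself. It also vanishes on the first summand of
\begin{equation}\label{SPLIT}
\R^n=\R w\oplus Z.
\end{equation}
So zero is simple if and only if $Z$ contains no left null vector. Such a vector $u$ would have entries of both signs, and by Lemma~\ref{KEY}b), $P(u)$ and $P(-u)$ would be disjoint closed subsets. This is impossible when $G_A$ has a root.
\end{proof}

\subsection{Proof of Theorem~\ref{MAIN}}\label{3c}

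\begin{proof}
\emph{Necessity.} Let $A\in\A_G(w)$. By Proposition~\ref{SIMPLE}, the vertices of $V_w$ are roots of $G_A$, and hence of $G$. In particular, $G_A$ has a path from any one of them to any other. This path stays in $V_w=P(w)$, which is closed by Lemma~\ref{KEY}b). So $V_w$ is relevant.

\emph{Sufficiency.} Let $V_w$ be relevant, and obtain $H$ from $G$ by deleting the edges from $V_w$ to $V\setminus V_w$. Then $V_w$ is closed in $H$. Its vertices are still roots: from any vertex, follow a path of $G$ until it first meets $V_w$, and then move inside $V_w$.

Let $L$ be any ISM with $G_L=H$. By Lemma~\ref{KEY}a), $L$ has a left null vector $v$ supported in $V_w$. Changing its sign if necessary, we may assume that $P(v)$ is nonempty. By Lemma~\ref{KEY}b), $P(v)$ is closed, so it contains all the roots of $H$. Thus $P(v)=V_w$.

Let $D$ be the positive diagonal matrix with entries $v_i/w_i$ for $i\in V_w$ and $1$ elsewhere, so that $Dw=v$. Then $A:=DL$ is an ISM with $G_A=H$, and $A^\top w=L^\top v=0$. By Proposition~\ref{SIMPLE}, $A\in\A_G(w)$.
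\end{proof}

Proposition~\ref{SIMPLE} also gives a quick proof of two further results of~\cite{CBB}. The second is stated there for strongly connected $G$ and positive $w$.

\begin{cor}
Let $G$ be rooted, and let $w\in\Sp[V]$ have relevant support. Then $\A_G(w)$ is convex, and its closure is $\widehat\A_G(w):=\{B\in\A_G\mid B^\top w=0\}$.
\end{cor}

\begin{proof}
By Theorem~\ref{MAIN}, $\A_G(w)$ is nonempty. Let $A\in\A_G(w)$, $B\in\widehat\A_G(w)$ and $0<\alpha\le1$. The matrix $\alpha A+(1-\alpha)B$ lies in $\widehat\A_G(w)$ and its digraph contains $G_A$. By Proposition~\ref{SIMPLE}, it lies in $\A_G(w)$. This proves convexity. Letting $\alpha\to0$ proves the second claim, because $\widehat\A_G(w)$ is topologically closed and contains $\A_G(w)$.
\end{proof}

\section{Implementation of $w$-Feasible Dynamics}\label{Impl}

Suppose that $V_w$ is relevant. The proof allows arbitrary positive weights $\ell_{ij}$ on the edges of $H$. Once $v$ is found from one linear system, each agent $i\in V_w$ multiplies its outgoing weights by the single gain $v_i/w_i$, and the other agents change nothing. The same $v$ serves for every $w$ with the given support. The numbers $v_i\ell_{ij}$ balance the subgraph induced by $V_w$, so this is an instance of the design in \cite[Section IV]{CBB}, where a decentralized balancing algorithm is also given.

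For example, let $G$ have the edges $1\to2$, $2\to1$, $2\to3$, $3\to1$, $3\to4$ and $4\to2$, and let $V_w=\{1,2,3\}$. Deleting $3\to4$ and giving unit weight to the other edges yields
\[
L=\begin{pmatrix}-1&1&0&0\\1&-2&1&0\\1&0&-1&0\\0&1&0&-1\end{pmatrix},
\qquad v=\begin{pmatrix}2\\1\\1\\0\end{pmatrix}.
\]
The resulting interaction weights are $a_{12}=2/w_1$, $a_{21}=a_{23}=1/w_2$, $a_{31}=1/w_3$, $a_{34}=0$ and $a_{42}=1$.

\section{Conclusions}\label{Concl}

We have derived the feasibility theorem of~\cite{CBB}, for constant non-negative interaction weights over a rooted digraph, from one lemma on closed subsets. Each half of the lemma is used in both directions of the theorem, and no spectral result on Laplacians or Markov chains is assumed. We have not revisited the description of $\A_G(w)$ by cycles in~\cite{CBB}, which is a separate result. Lemma~\ref{KEY}b) depends on the non-negativity of the interaction weights, so the argument does not address the signed case raised there.

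\section*{Appendix}

The following standard fact connects $\A_G(w)$ with~\eqref{GOAL}. It is not used in the proof of Theorem~\ref{MAIN}.

\begin{lem}
Let $A\in\A_G$ and $w\in\Sp[V]$. Then~\eqref{GOAL} holds for all initial states if and only if $A\in\A_G(w)$.
\end{lem}

\begin{proof}
Since $X(t)=e^{tA}X(0)$, condition~\eqref{GOAL} holds for all initial states if and only if
\begin{equation}\label{LIM}
\lim_{t\to\infty}e^{tA^\top}=w\one^\top.
\end{equation}

Let $A\in\A_G(w)$. By Gershgorin's theorem \cite[Theorem 6.1.1]{HJ}, each eigenvalue $\lambda$ of $A$ satisfies $|\lambda-a_{ii}|\le\sum_{j\ne i}|a_{ij}|=-a_{ii}$ for some $i$. So $\lambda=0$ or $\operatorname{Re}\lambda<0$. Since zero is simple, it is not an eigenvalue of $A^\top$ on the summand $Z$ in~\eqref{SPLIT}. Thus $e^{tA^\top}$ tends to zero on $Z$ and fixes $w$, which is~\eqref{LIM}.

Conversely, assume~\eqref{LIM}. Multiplying it on the left by $e^{sA^\top}$ gives $e^{sA^\top}w=w$ for all $s$, so $A^\top w=0$. If $u\in Z$ and $A^\top u=0$, then $u=e^{tA^\top}u\to w\one^\top u=0$. So $Z$ contains no left null vector, and zero is simple by~\eqref{SPLIT}.
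\end{proof}

\end{document}
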